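\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Necessary and sufficient norm constraints for the identifiability of probabilistic partial least squares regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which constraints on the row norms of the loading matrix make probabilistic partial least squares (PLS) regression with unique variance identifiable.
Arai proved identifiability when all $p$ observed variables have the same communality, a requirement that costs $p-1$ equations.
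We give a necessary and sufficient condition for an arbitrary constraint on the communalities to identify the model.
It concerns all loading matrices with full-rank blocks and nonzero rows, with no further exceptional set.
We then find, for all observed and latent dimensions, the exact maximum number of communalities that can be left free.
With $q$ latent variables, where $q<p$, the maximum is attained by at most $2q-1$ explicit linear equations, which the equal-communality model satisfies.
The Borsuk--Ulam theorem shows that no nonlinear constraint does better.
With an additional inequality, the enlarged model has no improper solutions, and we prove that its maximum likelihood estimates are consistent and asymptotically normal.
\end{abstract}

\section{Introduction}
Partial least squares (PLS) regression predicts objective variables through a few latent variables extracted from the explanatory variables.
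Its probabilistic version with unique variance~\cite{Zheng2016} is a factor analysis model whose loading matrix has a block of zeros.
The loadings can be interpreted only if the distribution of the data determines them.
The main obstacle is that the variance of each observed variable may be divided into a common part and a unique part in more than one way.

Earlier work removes this obstacle in two ways.
The first is to exclude some loading matrices.
Anderson and Rubin~\cite{Anderson1956} assume a row-deletion property of the unknown loadings.
Bekker and ten Berge~\cite{Bekker1997} prove identifiability of factor analysis below the Ledermann bound outside a null set.
Generic results of this kind are also available for multi-channel factor analysis~\cite{Stanton2024} and for sparse loadings~\cite{Sturma2025}.
The second way is to restrict the unique variances, which can give identifiability at every full-rank loading matrix.
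The model of el Bouhaddani et al.~\cite{Bouhaddani2018}, whose estimation was recently studied by Hu and Wang~\cite{Hu2026}, has one noise variance for each of the two blocks of variables.
Arai~\cite{Arai2025} uses a scale-invariant restriction taken from factor analysis~\cite{Arai2022}: the communality, that is, the proportion of variance due to the latent variables, must be the same for all variables.
This also prevents improper solutions.
However, it asserts that all variables have the same signal-to-noise ratio, and it is natural to ask how much of this assumption is needed.

In this paper, we answer this question exactly.
We characterize the pairs of communality vectors that can occur with one covariance matrix, and hence all identifying constraints on the communalities.
We then compute the largest dimension of such a constraint.
With $p$ observed and $q<p$ latent variables, the $p-1$ equations of Ref.~\cite{Arai2025} can be replaced by at most $2q-1$ of their linear consequences.
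For example, with $1000$ explanatory variables, one objective variable and five latent variables, eight equations suffice in place of $1000$, and eight is the minimum.

Sec.~\ref{sec:result} states the results on identifiability and compares them with previous studies.
Sec.~\ref{sec:examples} gives examples and the limiting distribution of the maximum likelihood estimates, and Sec.~\ref{sec:conclusion} concludes.
The proofs are in the appendices.

\section{Statement of the result} \label{sec:result}
Let $\mathbf{x}\in\R^{p_x}$ be the explanatory variables and $\mathbf{y}\in\R^{p_y}$ the objective variables.
We denote their index sets by $X$ and $Y$, and put $P=X\cup Y$ and $p=p_x+p_y$.
There are $p_u$ shared and $p_v$ unshared latent variables, and $q=p_u+p_v$.
The vector $[\mathbf{x};\mathbf{y}]$ is normal with an unrestricted mean and covariance matrix
\begin{align}
\Sigma=\Psi+WW^T,\qquad W=\begin{bmatrix}W_{xu}&W_{xv}\\ W_{yu}&O\end{bmatrix},
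\end{align}
where $\Psi$ is diagonal and nonnegative, and all variances $\Sigma_{ii}$ are positive.
The blocks $W_{yu}$ and $W_{xv}$ have sizes $p_y\times p_u$ and $p_x\times p_v$.
We define
\begin{align}
\hat W=\diag(\Sigma)^{-1/2}W,\qquad L=\hat W\hat W^T,\qquad \eta_i=L_{ii}.
\end{align}
The communality $\eta_i\in[0,1]$ is the squared norm of the $i$th row of $\hat W$, and the correlation matrix is
\begin{align}
\tilde\Sigma=I-\diag(\bm\eta)+L. \label{eq:corr}
\end{align}

We call a parameter $(\Psi,W)$ \emph{regular} if $W_{yu}$ and $W_{xv}$ have full column rank and no row of $W$ is zero.
These properties follow from the hypotheses of Ref.~\cite{Arai2025}.
Accordingly, we assume $1\le p_u\le p_y$ and $0\le p_v\le p_x$, and also $p_x\ge1$ unless stated otherwise.
A \emph{norm constraint} is a requirement $\bm\eta\in\mathcal C$, where $\mathcal C\subset[0,1]^p$ is any set.
The constraint of Ref.~\cite{Arai2025} is $\bm\eta=h^2\one$, where $\one$ is the vector of ones.

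\subsection{Improper solutions}
A maximum likelihood estimate is improper if one of its unique variances is zero.
No equation is needed to prevent this.
It is enough to fix $\kappa>1$ and require
\begin{align}
1-\eta_i\le\kappa\,(1-\eta_j),\qquad i,j\in P. \label{eq:ratio}
\end{align}
Throughout, the likelihood is maximized over all parameters, regular or not, that satisfy the constraint and have positive definite $\Sigma$.

\begin{proposition} \label{prop:proper}
Let $q<p$, and let $\mathcal C$ be a closed norm constraint that implies Eq.~\eqref{eq:ratio} and contains a vector other than $\one$.
If the sample covariance matrix is positive definite, a maximum likelihood estimate exists, and every such estimate is proper.
\end{proposition}

The short proof is in Appendix~\ref{app:mle}.
Eq.~\eqref{eq:ratio} holds in a neighborhood of $h^2\one$ for $0<h<1$.
It can therefore be added to the linear constraints below without lowering their dimension.

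\subsection{Identifiability}
The covariance matrix is unchanged by a block rotation $W\mapsto W\diag(R_u,R_v)$ with orthogonal $R_u$ and $R_v$.
We call $\mathcal C$ \emph{identifying} if any two regular parameters that satisfy it and have the same $\Sigma$ have the same $\Psi$, and the same $W$ up to a block rotation.
The rotation is then fixed uniquely by the usual triangular convention: in each of $W_{yu}$ and $W_{xv}$, the first linearly independent rows form a lower triangular matrix with positive diagonal.

We call $\bm\eta,\bm\eta'\in(0,1]^p$ \emph{confounded} if they are the communality vectors of two regular parameters with the same $\Sigma$.
Put $\bm\delta=\bm\eta-\bm\eta'$.
For $S\subset P$, let $S_+$, $S_-$ and $S_0$ be the sets of $i\in S$ for which $\delta_i$ is positive, negative and zero.
Define
\begin{align}
m_i=\frac{\min(\eta_i,\eta_i')}{|\delta_i|}\quad(\delta_i\ne0),\qquad
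\tau(S)=\sum_{i\in S_+}m_i-\sum_{i\in S_-}m_i.
\end{align}
We say that condition $\mathrm C(S,r)$ holds if either $\max(|S_+|,|S_-|)<r$, or
\begin{align}
\max(|S_+|,|S_-|)=r,\qquad S_0=\emptyset,\qquad \sgn\tau(S)=\sgn(|S_+|-|S_-|),
\end{align}
where $\sgn0=0$.

\begin{theorem} \label{thm:criterion}
Two vectors $\bm\eta,\bm\eta'\in(0,1]^p$ are confounded if and only if $\mathrm C(Y,p_u)$ and $\mathrm C(P,q)$ hold and
\begin{align}
|X_+|\le p_v+|Y_-|,\qquad |X_-|\le p_v+|Y_+|. \label{eq:cross}
\end{align}
A norm constraint is identifying if and only if it contains no two distinct vectors of $(0,1]^p$ that satisfy these conditions.
\end{theorem}

The proof is in Appendix~\ref{app:criterion}.
It also covers $p_x=p_v=0$.
Thus, in ordinary factor analysis with variables $S$ and $r$ factors, $1\le r\le|S|$, two communality vectors are confounded exactly when $\mathrm C(S,r)$ holds.

We now compare this with Theorem~1 of Ref.~\cite{Arai2025}.
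If $\bm\delta$ is a nonzero multiple of $\one$ and $q<p$, then $\mathrm C(P,q)$ fails, which recovers that theorem up to the convention for the rotation.
The convention used there needs distinct eigenvalues, and it fixes the sign of a column only if the sum of that column is nonzero.
The triangular convention needs neither assumption.

Much weaker constraints pass the same test.
If $p_u<p_y$ and $p_v<p_x$, the two blocks may have separate communalities $h_x^2$ and $h_y^2$: condition $\mathrm C(Y,p_u)$ determines $h_y$, and Eq.~\eqref{eq:cross} then determines $h_x$.
If $p>2q$ and the variables carry distinct labels $t_i\in\R$, we may take $\eta_i=f(t_i)$ for an unknown polynomial $f$ of degree at most $p-2q+1$.
Indeed, a nonzero difference has at least $2q-1$ nonzero entries, hence $q$ entries of one sign, and this violates $\mathrm C(P,q)$ when $p>2q$.
Equal communalities are the case of degree zero.
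The generic results~\cite{Bekker1997,Stanton2024,Sturma2025} do not give such statements, because they allow an exceptional null set and these constrained models are themselves typically null sets.

\subsection{Number of free communalities}
For integers $s\ge k\ge0$, put $\gamma(s,k)=0$ if $s=k$, and $\gamma(s,k)=\max(1,s-2k)$ if $s>k$.
Define
\begin{align}
d^*=\gamma(p_y,p_u-1)+\gamma(p_x,p_v)-\varepsilon,\qquad
\varepsilon=\begin{cases}1,&p_y\in\{p_u,2p_u\}\text{ and }p\le2q,\\0,&\text{otherwise.}\end{cases} \label{eq:dstar}
\end{align}
To describe a constraint of this dimension, fix distinct real numbers $t_i$, $i\in P$.
Let $M_k(S)$ be the space of vectors $\mathbf v\in\R^p$ that vanish outside $S$ and satisfy $\sum_{i\in S}v_it_i^j=0$ for $0\le j<k$.
Let $\one_X$ be the indicator vector of $X$, and put
\begin{align}
U&=\begin{cases}\{\mathbf 0\},&p_x=p_v,\\ \R\one_X,&p_v<p_x\le2p_v,\\ M_{2p_v}(X),&p_x>2p_v,\end{cases}\\
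V=\R\one+V_0,\qquad
V_0&=\begin{cases}
M_{2p_v+1}(X),&p_y=p_u,\ p\le2q,\\
M_{2q-1}(P),&p_y=2p_u,\ p>2q,\\
U,&p_y=2p_u,\ p\le2q,\\
U+M_{2p_u-1}(Y),&\text{otherwise.}
\end{cases} \label{eq:V}
\end{align}
The constraint $\bm\eta\in V$ lets the communalities deviate from a common value $h^2$ by any vector in $V_0$.

\begin{theorem} \label{thm:dimension}
\textup{(a)} Let $q<p$. Then $\dim V=d^*$, and the constraint $\bm\eta\in V$ is identifying.
The conclusion holds even if only one of the two parameters being compared is assumed to be regular.

\textup{(b)} No identifying norm constraint contains the image of a ball of dimension $d^*+1$ under a continuous injective map.
\end{theorem}

The proof is in Appendix~\ref{app:dimension}.
The smallest possible codimension of an identifying constraint is therefore $p-d^*$.
It never exceeds $2q-1$, and it equals $2q-2$ when $p_y>2p_u$ and $p_x>2p_v$.
The constraint of Ref.~\cite{Arai2025} has dimension one.
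By Eq.~\eqref{eq:dstar}, this is optimal exactly when
\begin{align}
(p_v=p_x\ \text{ and }\ p_u<p_y\le2p_u)\quad\text{or}\quad(p_u=p_y\ \text{ and }\ p_v<p_x\le2p_v+1).
\end{align}
For all other dimensions with $q<p$, the model with $\bm\eta\in V$ is strictly larger and is still identifiable.

\section{Examples and statistical consequences} \label{sec:examples}
\subsection{A small model and the HIV protease model}
The signs of $\bm\delta$ alone do not decide confounding.
Let $p_x=1$, $p_v=0$ and $p_y=p_u=2$, and take $\bm\eta=(a,\frac34,\frac34)$ and $\bm\eta'=(\frac12,\frac12,\frac12)$ with $0<a<\frac12$.
Here $\tau(P)=4-a/(\frac12-a)$, so Theorem~\ref{thm:criterion} says that the pair is confounded exactly when $a<\frac25$.

This can be checked directly.
Let $b\in(-\frac12,\frac12)$ be the correlation of the objective variables, and let $\mathbf c=L_{YX}$.
The rank conditions give $2a=\mathbf c^TL_{YY}^{-1}\mathbf c/\mathbf c^T(L'_{YY})^{-1}\mathbf c$.
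This ratio ranges between the two values $(\frac12\pm b)/(\frac34\pm b)$, and so it fills $(0,\frac45)$ as $b$ varies.

The HIV protease analysis of Ref.~\cite{Arai2025} has $p_x=7$ and $p_y=3$.
Table~\ref{table:hiv} evaluates Eq.~\eqref{eq:dstar} for these sizes.
At the dimensions $(p_u,p_v)=(3,5)$ selected there, one free communality is the maximum.
The smaller model $(2,1)$ admits six.
We have not refitted the data.

\begin{table}[htbp]
\centering
\caption{Maximum number $d^*$ of free communalities for $p_x=7$ and $p_y=3$.}
\label{table:hiv}
\begin{tabular}{c|cccccccc}
\hline
$p_v$&0&1&2&3&4&5&6&7\\ \hline
$p_u=1$&10&8&6&4&4&4&4&3\\
$p_u=2$&8&6&4&2&2&2&2&1\\
$p_u=3$&8&6&3&1&1&1&1&0\\ \hline
\end{tabular}
\end{table}

\subsection{Sampling distribution of the maximum likelihood estimates}
Consistency and asymptotic normality were observed by simulation in Ref.~\cite{Arai2025}.
The next theorem proves them for that model, which is the case $V'=\R\one$, and for its enlargement.

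\begin{theorem} \label{thm:mle}
Let $q<p$, and let $V'$ be a subspace of $V$ containing $\one$.
Impose $\bm\eta\in V'$ and Eq.~\eqref{eq:ratio}.
Suppose that $N$ independent observations come from a regular parameter with $\bm\eta\in V'\cap(0,1)^p$ that satisfies Eq.~\eqref{eq:ratio} strictly.
Apply the triangular convention to fixed sets of $p_u$ rows of $W_{yu}$ and $p_v$ rows of $W_{xv}$ that are linearly independent at the true parameter.
Then the maximum likelihood estimate of $(\Psi,W)$ converges almost surely to the true value, and $\sqrt N$ times its error converges in distribution to a centered normal vector.
\end{theorem}

The proof is in Appendix~\ref{app:mle}.

\section{Conclusion} \label{sec:conclusion}
We characterized the norm constraints under which probabilistic PLS regression is identifiable at every regular parameter.
The criterion involves only the signs of the differences of two communality vectors and two weighted sums.
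The number of equations needed is bounded in terms of the latent dimension, however many variables are observed.
Improper solutions are a separate matter and can be excluded by inequalities.

The optimal constraint is in general not unique, since it depends on the labels $t_i$.
How to choose these labels, or a smaller subspace $V'$, for a given dataset is a question of model selection that we have not studied.

\appendix

\section{Lemmas on factor analysis} \label{app:fa}
We write $D=\diag(\bm\delta)$ and $m(S)=\sum_{i\in S}m_i$, and we denote by $\hat W_S$ the rows of $\hat W$ indexed by $S$.
The first lemma is a sign count in the spirit of Guttman's bounds on the number of factors~\cite{Guttman1954}.

\begin{lemma} \label{lem:sign}
Let $\bm\delta\in\R^p$. If $\mathbf z^TD\mathbf z\le0$ for all $\mathbf z\in\ker(\hat W\hat W^T)$, then $|S_+|+\rank\hat W_{S_0}\le\rank\hat W_S$ for every $S\subset P$.
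\end{lemma}
\begin{proof}
A linear relation among the rows in $S_+\cup S_0$ is a vector $\mathbf z\in\ker(\hat W\hat W^T)$ supported on that set.
It satisfies $\sum_{i\in S_+}\delta_iz_i^2\le0$, so it vanishes on $S_+$.
Thus the rows in $S_+$ are independent modulo the span of the rows in $S_0$.
\end{proof}

\begin{lemma} \label{lem:trace}
Let $L$ and $L'$ be positive semidefinite matrices of rank $r$, indexed by $S$, with diagonals $\bm\eta$ and $\bm\eta'$ and with $L-L'=D$.
Suppose that $S_0=\emptyset$ and $|S_+|=r$.
Then $\tau(S)=0$ if $|S_-|=r$, and $\tau(S)>0$ if $|S_-|<r$.
\end{lemma}
\begin{proof}
Write $L=Z_1Z_1^T$ and $L'=Z_2Z_2^T$, where each factor has $r$ independent columns, and put $J=\diag(I_r,-I_r)$.
The rows of $|D|^{-1/2}[Z_1\ Z_2]$ are orthogonal for the form $J$.
Their squared lengths are $1$ on $S_+$ and $-1$ on $S_-$.
By Sylvester's law of inertia, we can append $r-|S_-|$ rows $(\mathbf a_k^T,\mathbf b_k^T)$ of squared length $-1$ to obtain a square matrix $Z$ with $ZJZ^T=J$, the rows in $S_+$ being placed first.
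Then also $Z^TJZ=J$.
The trace of the upper left $r\times r$ block gives
\begin{align}
\sum_{i\in S}\frac{\eta_i}{\delta_i}-\sum_k\|\mathbf a_k\|^2=r.
\end{align}
The first sum is $r+\tau(S)$, so $\tau(S)=\sum_k\|\mathbf a_k\|^2$.
If some $\mathbf a_k$ were zero, orthogonality would give $Z_2\mathbf b_k=\mathbf 0$.
Then $\mathbf b_k=\mathbf 0$, which is impossible for a row of squared length $-1$.
\end{proof}

We next construct pairs of matrices with a diagonal difference.
Let $A$ and $B$ be disjoint index sets, and let $K$ be an $A\times B$ matrix of operator norm $\|K\|<1$.
Put
\begin{align}
G=\begin{bmatrix}I\\K^T\end{bmatrix}(I-KK^T)^{-1}\begin{bmatrix}I&K\end{bmatrix},\qquad
G'=\begin{bmatrix}K\\I\end{bmatrix}(I-K^TK)^{-1}\begin{bmatrix}K^T&I\end{bmatrix}. \label{eq:G}
\end{align}
These are positive semidefinite of ranks $|A|$ and $|B|$.
The identity $(I-KK^T)^{-1}K=K(I-K^TK)^{-1}$ gives
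\begin{align}
G-G'=\diag(I_A,-I_B). \label{eq:Gdiff}
\end{align}
For $S\subset A\cup B$, the rows of the outer factors in Eq.~\eqref{eq:G} show that
\begin{align}
\rank G_{SS}=|S\cap A|+\rank K_{A\setminus S,\,S\cap B},\qquad
\rank G'_{SS}=|S\cap B|+\rank K_{S\cap A,\,B\setminus S}. \label{eq:Grank}
\end{align}
These ranks do not change when the rows and columns of $K$ are rescaled.
The next lemma uses this freedom to prescribe the diagonal.
It is an indefinite analogue of matrix scaling~\cite{Sinkhorn1964} and of Barthe's log-determinant argument~\cite{Barthe1998}; see Ref.~\cite{Franks2018} for the relation of such arguments to the Schur--Horn theorem.

\begin{lemma} \label{lem:scale}
Let $T$ be a real $A\times B$ matrix.
Suppose that a nonnegative matrix $\Pi$ with the same support as $T$ has row sums $m_i$ and column sums $m_j$.
Then the rows and columns of $T$ can be multiplied by positive numbers to give a matrix $K$ with $\|K\|<1$ and
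\begin{align}
G_{ii}=1+m_i\quad(i\in A),\qquad G'_{jj}=1+m_j\quad(j\in B).
\end{align}
\end{lemma}
\begin{proof}
Consider the linear space of arrays $\xi_{ij}=a_i+b_j$ indexed by the support of $T$.
Put $K_{ij}=T_{ij}e^{\xi_{ij}/2}$ on the support and $K_{ij}=0$ elsewhere.
On the nonempty open set where $\|K\|<1$, define
\begin{align}
\Phi(\xi)=-\log\det(I-KK^T)-\sum_{i,j}\Pi_{ij}\xi_{ij}.
\end{align}
The first term is nonnegative, and $|K_{ij}|<1$ bounds each $\xi_{ij}$ from above.
Hence, on a sublevel set of $\Phi$, each $\xi_{ij}$ is also bounded from below and $\det(I-KK^T)$ is bounded away from zero.
The sublevel sets are therefore compact, and $\Phi$ has a minimizer.
At this point,
\begin{align}
0=\frac{\partial\Phi}{\partial a_i}=[(I-KK^T)^{-1}]_{ii}-1-m_i,\qquad
0=\frac{\partial\Phi}{\partial b_j}=[(I-K^TK)^{-1}]_{jj}-1-m_j,
\end{align}
which is the assertion.
\end{proof}

\section{Proof of the identifiability criterion for PLS regression} \label{app:criterion}
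In this appendix $X$ may be empty.
We first restate the problem in terms of $L$.
The uniqueness part of the following lemma is known; compare Refs.~\cite{Arai2025,Stanton2024}.

\begin{lemma} \label{lem:rank}
A positive semidefinite matrix $L$ with diagonal in $(0,1]^p$ comes from a regular parameter if and only if
\begin{align}
\rank L=q,\qquad\rank L_{YY}=p_u. \label{eq:ranks}
\end{align}
In this case $L$ determines $\hat W$ up to a block rotation.
\end{lemma}
\begin{proof}
Regularity clearly gives Eq.~\eqref{eq:ranks}.
Conversely, write $L=\hat W\hat W^T$ with $q$ independent columns, and rotate so that the rows in $Y$ span the first $p_u$ coordinates.
This produces the zero block, and both $\hat W_{yu}$ and $\hat W_{xv}$ have full column rank.
We may take $W=\hat W$ and $\Psi=I-\diag(\bm\eta)$.
Any other factor with $q$ columns is $\hat WR$ with $R$ orthogonal.
If it has the zero block, then $\hat W_{yu}R_{uv}=O$.
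Hence $R_{uv}=O$, and $R$ is block diagonal.
\end{proof}

By Eq.~\eqref{eq:corr}, $\Sigma$ and $\bm\eta$ determine $\Psi$ and $L$.
The second assertion of Theorem~\ref{thm:criterion} therefore follows from the first.
Moreover, $\bm\eta$ and $\bm\eta'$ are confounded exactly when there are positive semidefinite $L$ and $L'$, both satisfying Eq.~\eqref{eq:ranks}, such that $L$ has diagonal $\bm\eta$ and $L-L'=D$.

\subsection*{Necessity}
Let two parameters have the same $\Sigma$, and assume for now only that the first is regular.
We have $\mathbf z^TD\mathbf z\le0$ on $\ker L$, $\mathbf z^TD\mathbf z\ge0$ on $\ker L'$, and $L_{S_0S_0}=L'_{S_0S_0}$.
Lemma~\ref{lem:sign}, applied to $(\hat W,D)$ and $(\hat W',-D)$, gives
\begin{align}
\max(|S_+|,|S_-|)+\rank\hat W_{S_0}\le r,\qquad(S,r)=(Y,p_u),\ (P,q). \label{eq:key}
\end{align}
Since no row of $\hat W$ is zero, for these two pairs $(S,r)$ we obtain
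\begin{align}
\max(|S_+|,|S_-|)\le r,\quad\text{with strict inequality if $S_0\ne\emptyset$, and hence if $|S|>2r$.} \label{eq:count}
\end{align}
Also, $\rank\hat W_{P_0}\ge\rank\hat W_{Y_0}\ge p_u-|Y_+|-|Y_-|$.
Inserting this in Eq.~\eqref{eq:key} for $S=P$ gives Eq.~\eqref{eq:cross}.

Now let both parameters be regular.
If equality holds in Eq.~\eqref{eq:count}, we apply Lemma~\ref{lem:trace} to $L_{SS}$ and $L'_{SS}$, exchanging them if necessary.
This proves $\mathrm C(Y,p_u)$ and $\mathrm C(P,q)$.

\subsection*{Sufficiency}
We begin with a construction that has the right ranks.
Let $r_u,r_v\ge0$ be integers such that
\begin{align}
|Y_\pm|\le r_u\le|Y_+|+|Y_-|,\qquad r_v\le|X_+|+|X_-|,\qquad|P_\pm|\le r_u+r_v. \label{eq:admissible}
\end{align}
Add disjoint sets $F_\pm$ of auxiliary indices so that $A=P_+\cup F_+$ and $B=P_-\cup F_-$ both have $r_u+r_v$ elements.
Put $A'=A\setminus Y_+$ and $B'=B\setminus Y_-$.

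\begin{lemma} \label{lem:pattern}
There is an $A\times B$ matrix $T$ with
\begin{align}
\rank T_{A'Y_-}&=r_u-|Y_+|,&\rank T_{Y_+B'}&=r_u-|Y_-|, \label{eq:T1}\\
\rank T_{F_+P_-}&=|F_+|,&\rank T_{P_+F_-}&=|F_-|, \label{eq:T2}
\end{align}
whose entries are all nonzero, except in a block of Eq.~\eqref{eq:T1} whose prescribed rank is zero.
\end{lemma}
\begin{proof}
The two blocks in Eq.~\eqref{eq:T1} are disjoint.
By Eq.~\eqref{eq:admissible}, their prescribed ranks are nonnegative and do not exceed their numbers of rows or columns.
Write each as a product of two matrices of variables, with the prescribed rank as inner dimension.
Let the other entries of $T$ be further variables.
Each requirement now says that a polynomial, namely an entry or a sum of squared minors, is nonzero.
It is therefore enough to satisfy the requirements one at a time.

This is clear except for Eq.~\eqref{eq:T2}.
In $T_{F_+P_-}$ we can choose freely the columns in $X_-$ and $r_u-|Y_+|$ of the columns in $Y_-$.
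This is enough, because
\begin{align}
|F_+|=r_u+r_v-|Y_+|-|X_+|\le r_u-|Y_+|+|X_-|.
\end{align}
The argument for $T_{P_+F_-}$ is symmetric.
\end{proof}

Let $K$ be any positive row and column scaling of $T$ with $\|K\|<1$.
Define $p\times p$ matrices $E$ and $E'$ by
\begin{align}
E_{ij}=|\delta_i\delta_j|^{1/2}G_{ij},\qquad E'_{ij}=|\delta_i\delta_j|^{1/2}G'_{ij},\qquad i,j\notin P_0,
\end{align}
with zero rows and columns on $P_0$.
By Eqs.~\eqref{eq:Gdiff} and \eqref{eq:Grank}, we have $E-E'=D$, both matrices have rank $r_u+r_v$, and both $Y\times Y$ blocks have rank $r_u$.
We now assume the conditions of Theorem~\ref{thm:criterion} and distinguish three cases.

\medskip\noindent\emph{Case 1: $Y_0\ne\emptyset$.}
Here $|Y_\pm|\le p_u-1$ and $|P_\pm|\le q-1$.
Take
\begin{align}
r_u=\min(p_u-1,|Y\setminus Y_0|),\qquad r_v=\min(p_v,|X\setminus X_0|).
\end{align}
Only the last inequality of Eq.~\eqref{eq:admissible} needs checking.
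It follows from $|Y_\pm|\le r_u$ if $r_v=|X\setminus X_0|$, and from $|P_\pm|\le q-1$ if $(r_u,r_v)=(p_u-1,p_v)$.
In the remaining case $(r_u,r_v)=(|Y\setminus Y_0|,p_v)$, it is Eq.~\eqref{eq:cross}.

Take $K=\alpha T$.
As $\alpha\downarrow0$, we have $E_{ii}\to\max(\delta_i,0)<\eta_i$.
Fix $\alpha>0$ so that $E_{ii}<\eta_i$ for all $i$, and fix $i_0\in Y_0$.
Let $Q$ consist of $p_u-1-r_u$ elements of $Y_0\setminus\{i_0\}$ and $p_v-r_v$ elements of $X_0$.
These exist because $p_u\le p_y$ and $p_v\le p_x$.
With $\mathbf e_i$ denoting the coordinate vectors, put
\begin{align}
\Delta=\mathbf w\mathbf w^T+\frac12\sum_{i\in Q}\eta_i\mathbf e_i\mathbf e_i^T,\qquad L=E+\Delta,\qquad L'=E'+\Delta,
\end{align}
where the numbers $w_i>0$ are chosen so that $L_{ii}=\eta_i$.
The range of $L$ is the sum of the range of $E$, the span of the $\mathbf e_i$ with $i\in Q$, and $\R\mathbf w$.
The sum is direct, since $E$ vanishes on $P_0$ and only $\mathbf w$ has a nonzero coordinate at $i_0$.
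Thus $\rank L=r_u+r_v+|Q|+1=q$.
The same argument within $Y$ gives $\rank L_{YY}=p_u$, and both arguments apply to $L'$.

\medskip\noindent\emph{Case 2: $Y_0=\emptyset$ and $p_v\le|X\setminus X_0|$.}
Take $(r_u,r_v)=(p_u,p_v)$, which satisfies Eq.~\eqref{eq:admissible}.
Assign positive weights $m_i$ to the auxiliary indices so that $m(A)=m(B)$.
This is always possible if $F_+$ and $F_-$ are both nonempty.
Otherwise it is possible by the condition on the sign of $\tau(P)$ in $\mathrm C(P,q)$.

We construct the matrix $\Pi$ of Lemma~\ref{lem:scale}.
If $|Y_+|,|Y_-|<p_u$, then $T$ has no zero entry, and we take $\Pi_{ij}=m_im_j/m(A)$.
Otherwise, by symmetry, assume $|Y_+|=p_u$, so that $T_{A'Y_-}=O$.
Give the four blocks of $\Pi$ the totals
\begin{align}
\begin{array}{c|cc}&Y_-&B'\\\hline Y_+&m(Y_-)&\tau(Y)\\A'&0&m(A')\end{array}
\end{align}
and distribute each total within its block in proportion to $m_im_j$.
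By $\mathrm C(Y,p_u)$, we have $\tau(Y)>0$ if $|Y_-|<p_u$, and $\tau(Y)=0$ if $|Y_-|=p_u$.
Empty blocks receive total zero, since $|A'|=p_v$ and $|B'|=q-|Y_-|\ge p_v$.
Hence $\Pi$ has the same support as $T$.
Its row and column sums are the weights, because $\tau(Y)=m(Y_+)-m(Y_-)$ and $m(A)=m(B)$.

With $K$ from Lemma~\ref{lem:scale}, we get $E_{ii}=|\delta_i|(1+m_i)=\eta_i$ on $P_+$ and $E_{ii}=|\delta_i|m_i=\eta_i$ on $P_-$.
If $X_0=\emptyset$, take $L=E$ and $L'=E'$.

If $X_0\ne\emptyset$, condition $\mathrm C(P,q)$ gives $|P_\pm|<q$, so we can choose $f_\pm\in F_\pm$.
Put $\mathbf z=\mathbf e_{f_+}+\mathbf e_{f_-}$.
By Eq.~\eqref{eq:Gdiff}, $\mathbf z^TG\mathbf z=\mathbf z^TG'\mathbf z$.
This number is positive, since otherwise $G\mathbf z=G'\mathbf z=\mathbf 0$, contrary to Eq.~\eqref{eq:Gdiff}.
Let $H$ be the $P\times(A\cup B)$ matrix with $i$th row $|\delta_i|^{1/2}\mathbf e_i^T$ for $i\notin X_0$, and $(\eta_i/\mathbf z^TG\mathbf z)^{1/2}\mathbf z^T$ for $i\in X_0$.
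Then $L=HGH^T$ and $L'=HG'H^T$ satisfy $L_{ii}=\eta_i$ and $L-L'=D$.
They have rank at most $q$ and agree with $E$ and $E'$ on $(P\setminus X_0)\times(P\setminus X_0)$.
Therefore they satisfy Eq.~\eqref{eq:ranks}.

\medskip\noindent\emph{Case 3: $Y_0=\emptyset$ and $p_v>|X\setminus X_0|$.}
We take $L$ and $L'$ block diagonal.
Their $Y\times Y$ blocks are given by Case~2 with $X$ empty.
Choose $Q\subset X$ with $|Q|=p_v-1$ and $Q\supset X\setminus X_0$.
Let $L_{XX}$ be the direct sum of $\diag(\eta_i)_{i\in Q}$ and the rank-one matrix $(\sqrt{\eta_i\eta_j})_{i,j\in X\setminus Q}$, and define $L'_{XX}$ in the same way from $\bm\eta'$.
These blocks have rank $p_v$, and their difference is $D_{XX}$.
This completes the proof of Theorem~\ref{thm:criterion}.

\section{Proof of the formula for the number of free communalities} \label{app:dimension}
The moment conditions in part (a) are those behind Gale's lemma and the neighborliness of cyclic polytopes.
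The use of the Borsuk--Ulam theorem in part (b) is modeled on the proofs of the Lov\'asz--Kneser and van Kampen--Flores theorems.
See Ref.~\cite{Matousek2003} for both ideas.

\subsection*{Part (a)}
By the Vandermonde determinant, $\dim M_k(S)=\max(0,|S|-k)$, and so $\dim U=\gamma(p_x,p_v)$.
Every vector in $V_0$ has sum zero over $Y$ or over $P$, so $\one\notin V_0$.
In the four lines of Eq.~\eqref{eq:V}, $\dim V$ is therefore
\begin{align}
\max(1,p_x-2p_v),\quad p-2q+2,\quad1+\gamma(p_x,p_v),\quad\gamma(p_y,p_u-1)+\gamma(p_x,p_v),
\end{align}
respectively.
Each equals $d^*$; in the first line we use $p_x>p_v$, which follows from $q<p$.

The nonzero entries of a nonzero $\mathbf v\in M_k(S)$, ordered by $t_i$, change sign at least $k$ times.
Otherwise some polynomial $f$ of degree less than $k$ would satisfy $v_if(t_i)>0$ whenever $v_i\ne0$, contrary to $\sum_iv_if(t_i)=0$.
Thus $\mathbf v$ has at least $\lceil k/2\rceil$ entries of each sign, and at least $\lfloor k/2\rfloor+1$ entries of one sign.

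\begin{lemma} \label{lem:V}
Let $q<p$. If $\bm\delta\in V$ satisfies Eqs.~\eqref{eq:cross} and \eqref{eq:count}, then $\bm\delta=\mathbf 0$.
\end{lemma}
\begin{proof}
Suppose $\bm\delta=s\one+\mathbf v\ne\mathbf 0$ with $\mathbf v\in V_0$.
Changing the sign if necessary, we assume $s\ge0$.
In the first line of Eq.~\eqref{eq:V}, we have $|X_+|\ge p_v+1$ and $Y_-=\emptyset$, contrary to Eq.~\eqref{eq:cross}.
In the second line, we have $|P_+|\ge q$ and $p>2q$, contrary to Eq.~\eqref{eq:count}.

In the last two lines, we first show that $s=0$ and $\mathbf v_Y=\mathbf 0$.
\begin{itemize}
\item If $p_y>2p_u$, any other possibility gives $|Y_+|\ge p_u$.
\item If $p_u<p_y\le2p_u$, then $\mathbf v_Y=\mathbf 0$ by construction, and $s>0$ gives $|Y_+|>p_u$.
\item If $p_y=p_u$, then $p>2q$, $\mathbf v_Y=\mathbf 0$ and $U=M_{2p_v}(X)$. Here $s>0$ gives $|P_+|\ge p_u+p_v$.
\end{itemize}
Each of these inequalities contradicts Eq.~\eqref{eq:count}.
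Hence $\bm\delta$ is a nonzero element of $U$.
It vanishes on $Y$ and has more than $p_v$ entries of one sign, contrary to Eq.~\eqref{eq:cross}.
\end{proof}

Eqs.~\eqref{eq:cross} and \eqref{eq:count} were derived with only one regular parameter.
Thus the two parameters in part (a) have the same $\bm\eta$, $\Psi$ and $L$, and Lemma~\ref{lem:rank} completes the proof.

\subsection*{Part (b)}
Let $\phi$ be a continuous injective map from the closed unit ball of $\R^{d^*+1}$ into the constraint.
As in the definition of an identifying constraint, only vectors in $(0,1]^p$ are counted, so $\phi$ takes its values there.
For $\theta$ on the unit sphere, put $\bm\eta=\phi(\theta)$ and $\bm\eta'=\phi(-\theta)$.
Then $\bm\delta(\theta)$ is continuous, odd and nowhere zero.
The Borsuk--Ulam theorem states that any $d^*$ continuous odd real functions on this sphere have a common zero.
We construct $d^*$ such functions whose common zeros give confounded pairs.

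For $|S|\ge k$, there are $\gamma(|S|,k)$ continuous odd functions whose vanishing implies $|S_\pm|\le k$.
None is needed if $|S|=k$.
If $k<|S|\le2k+1$, use the median of $(\delta_i)_{i\in S}$, averaging the two middle values when $|S|$ is even.
If $|S|>2k+1$, use the median over $2k+1$ fixed indices together with the other $|S|-2k-1$ coordinates.

\medskip\noindent\emph{Case 1: $\varepsilon=0$.}
Apply this construction to $(S,k)=(Y,p_u-1)$ and $(X,p_v)$.
At a common zero, $|Y_\pm|\le p_u-1$ and $|X_\pm|\le p_v$, so all conditions of Theorem~\ref{thm:criterion} hold.

\medskip\noindent\emph{Case 2: $\varepsilon=1$ and $p_x\le2p_v$.}
Both $(S,r)=(Y,p_u)$ and $(X,p_v)$ satisfy $1\le r\le|S|\le2r$, and $d^*$ is the number of these two pairs with $|S|>r$.
If $|S|=r$, condition $\mathrm C(S,r)$ always holds.
If $r<|S|<2r$, it holds when the median over $S$ vanishes.
If $|S|=2r$, use the middle eigenvalue of the matrix
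\begin{align}
\begin{bmatrix}D_{SS}&\mathbf w\\\mathbf w^T&0\end{bmatrix},\qquad w_i=\min(\eta_i,\eta'_i)^{1/2},
\end{align}
which has order $2r+1$.
This function is continuous.
It is odd because the matrix at $-\theta$ is orthogonally similar to the negative of the matrix at $\theta$.
At a zero, the matrix has at most $r$ eigenvalues of each sign.

If $S_0=\emptyset$, the matrix is congruent to $\diag(D_{SS},-\tau(S))$, so $|S_\pm|=r$ and $\tau(S)=0$.
If $i\in S_0$, we use row and column $i$ to eliminate the other entries of $\mathbf w$.
This shows that there are $|S_+|+1$ positive and $|S_-|+1$ negative eigenvalues, so $|S_\pm|<r$.
In either event $\mathrm C(S,r)$ holds.

Thus $\mathrm C(Y,p_u)$ and $\mathrm C(X,p_v)$ hold at some $\theta$.
Apply the factor analysis case of Theorem~\ref{thm:criterion} to $Y$ and to $X$, and take direct sums.
The resulting $L$ and $L'$ satisfy Eq.~\eqref{eq:ranks}, so the pair is confounded.

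\medskip\noindent\emph{Case 3: $\varepsilon=1$ and $p_x>2p_v$.}
Since $p\le2q$, we must have $p_y=p_u$.
Hence $\mathrm C(Y,p_u)$ always holds, and $d^*=p_x-2p_v$.
Fix $X'\subset X$ with $|X'|=2p_v+1$, and let $\lambda$ be the median of $\bm\delta$ over $X'$.
Let $\omega$ be the minimum of the entries of $\bm\delta$ on $Y$ and its $p_v$ largest entries on $X'$.
The open set $\Omega=\{\theta:\omega>0\}$ is disjoint from $-\Omega$.
Let $c>0$ be a lower bound for the coordinates of $\phi$, put $k=p/c$, and define the relatively closed subset
\begin{align}
\Gamma=\{\theta\in\Omega:\ \lambda\le-\omega/k,\ \ \delta_i=\lambda\text{ for all }i\in X\setminus X'\}.
\end{align}
On $\Gamma$, the vector $\bm\delta$ has exactly $q$ positive entries, the smallest being $\omega$.
All its other entries are negative, the largest being $\lambda$.
Hence $\omega\,m(P_+)$ and $|\lambda|\,m(P_-)$ are continuous on $\Gamma$ with values in $[c,p]$.
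By the Tietze extension theorem, the ratio
\begin{align}
g=\frac{|\lambda|\,m(P_-)}{\omega\,m(P_+)} \label{eq:g}
\end{align}
extends from $\Gamma$ to a continuous function $g:\Omega\to[1/k,k]$.

Put $\alpha=1$ if $p=2q$, and $\alpha=2$ if $p<2q$.
Define $\rho=\alpha g\omega$ on $\Omega$, $\rho(\theta)=-\rho(-\theta)$ on $-\Omega$, and $\rho=0$ elsewhere.
This function is odd.
It is continuous because $g$ is bounded and $\omega$ vanishes on the boundary of $\Omega$.
Our $d^*$ functions are
\begin{align}
\lambda+\rho,\qquad\delta_i+\rho\quad(i\in X\setminus X').
\end{align}

Let $\theta$ be a common zero.
If $\theta\notin\Omega\cup-\Omega$, then $\lambda=0$ and $\bm\delta$ vanishes on $X\setminus X'$, so $|X_\pm|\le p_v$.
Moreover $|P_\pm|<q$, since equality would put $\theta$ in $\pm\Omega$.
The conditions of Theorem~\ref{thm:criterion} hold.

Otherwise we may assume $\theta\in\Omega$.
Then $\lambda=-\alpha g\omega\le-\omega/k$, so $\theta\in\Gamma$, and Eq.~\eqref{eq:g} gives $m(P_+)=\alpha\,m(P_-)$.
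Therefore
\begin{align}
P_0=\emptyset,\qquad|P_+|=q,\qquad|P_-|=p-q\le q,\qquad\tau(P)=(\alpha-1)\,m(P_-).
\end{align}
By the choice of $\alpha$, condition $\mathrm C(P,q)$ holds.
Finally, $|X_+|=p_v$ and $|X_-|\le q=p_v+|Y_+|$, so Eq.~\eqref{eq:cross} holds as well.
This completes the proof of Theorem~\ref{thm:dimension}.

\section{Proof of the results on maximum likelihood estimation} \label{app:mle}
Let $C_N$ be the sample covariance matrix with divisor $N$.
The mean is estimated by the sample mean, and $\Sigma$ by minimizing
\begin{align}
\ell_N(\Sigma)=\sum_{i=1}^p(\nu_i-\log\nu_i-1),
\end{align}
where the $\nu_i$ are the eigenvalues of $\Sigma^{-1}C_N$.

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
By Eq.~\eqref{eq:ratio}, one zero unique variance forces $\Psi=O$, and then $\rank\Sigma\le q<p$.
Thus $\Sigma$ is positive definite exactly when the parameter is proper, and such parameters exist because $\mathcal C$ contains a vector other than $\one$.
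The allowed matrices $\hat W$ form a compact set, so the model is relatively closed in the positive definite cone.
The sublevel sets of $\ell_N$ in this cone are compact.
Hence the minimum is attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
Let $L$ and $\tilde\Sigma$ be the true values.
We first show that there is a constant $c$ such that every parameter with communalities in $V$ satisfies
\begin{align}
\|L'-L\|\le c\,\|\tilde\Sigma'-\tilde\Sigma\|. \label{eq:lipschitz}
\end{align}
Otherwise there are such parameters with $L_k\ne L$ and $\|\tilde\Sigma_k-\tilde\Sigma\|/\|L_k-L\|\to0$.
The $L_k$ are bounded, so $\tilde\Sigma_k\to\tilde\Sigma$.
Compactness and Theorem~\ref{thm:dimension}(a) then give $L_k\to L$.
By Eq.~\eqref{eq:corr}, a subsequence of $(L_k-L)/\|L_k-L\|$ converges to a diagonal matrix $D$ with $\mathbf 0\ne\bm\delta\in V$.

Split $L_k$ into blocks according to the range and the kernel of $L$.
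For large $k$ the range block is invertible, with bounded inverse.
Its Schur complement vanishes, since $\rank L_k\le q=\rank L$.
The kernel block is therefore $O(\|L_k-L\|^2)$, and $\mathbf z^TD\mathbf z=0$ on $\ker L$.
Lemma~\ref{lem:sign}, applied to $(\hat W,D)$ and $(\hat W,-D)$, gives Eq.~\eqref{eq:key}, and hence Eqs.~\eqref{eq:cross} and \eqref{eq:count}.
This contradicts Lemma~\ref{lem:V} and proves Eq.~\eqref{eq:lipschitz}.

Let $Q$ list the $q$ rows chosen in the theorem, with those in $Y$ first.
Near the true value, $L_{QQ}$ is positive definite.
The triangular convention makes $\hat W_Q$ its Cholesky factor, so $\hat W=L_{PQ}(\hat W_Q^T)^{-1}$ is a smooth function of $L$.
The estimate $\Sigma_N$ satisfies $0\le\ell_N(\Sigma_N)\le\ell_N(\Sigma)\to0$ almost surely.
Since $C_N\to\Sigma$, it follows that $\Sigma_N\to\Sigma$.
Eq.~\eqref{eq:lipschitz} now gives the consistency of the estimates of $L$, $W$ and $\Psi$.

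The matrices $\hat W$ that obey the convention form an open subset of a linear space.
On this set the map $\hat W\mapsto\bm\eta$ is a submersion at the true value, because every row is nonzero and can be rescaled separately.
Thus $\bm\eta\in V'$ locally defines a smooth manifold, on which the inequality constraints are inactive.
Take local coordinates on it, together with the means and the variances.
The mean and $\Sigma$ are smooth functions of these coordinates.
By Eq.~\eqref{eq:lipschitz} and the smooth dependence of $\hat W$ on $L$, their differential is injective at the true value.
The Fisher information is therefore nonsingular.

We conclude by Theorem~5.39 of Ref.~\cite{Vaart1998}.
It states that a consistent maximum likelihood estimate is asymptotically normal at an interior point if the model is differentiable in quadratic mean, the Fisher information is nonsingular, and the log density is locally Lipschitz in the parameter with a square-integrable constant.
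A smoothly parametrized nonsingular normal family satisfies the first and last conditions.
The delta method gives the assertion for $(\Psi,W)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Zheng2016} J.~Zheng, Z.~Song, and Z.~Ge. Probabilistic learning of partial least squares regression model: Theory and industrial applications. \emph{Chemometrics and Intelligent Laboratory Systems}, 158:80--90, 2016.
\bibitem{Anderson1956} T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~5, pages 111--150, 1956.
\bibitem{Bekker1997} P.~A. Bekker and J.~M.~F. ten Berge. Generic global identification in factor analysis. \emph{Linear Algebra and its Applications}, 264:255--263, 1997.
\bibitem{Stanton2024} G.~Stanton, D.~Ram\'irez, I.~Santamaria, L.~Scharf, and H.~Wang. Multi-channel factor analysis: Identifiability and asymptotics. arXiv:2407.18896, 2024.
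\bibitem{Sturma2025} N.~Sturma, M.~Kranzlm\"uller, I.~Portakal, and M.~Drton. Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986, 2025.
\bibitem{Bouhaddani2018} S.~el Bouhaddani, H.-W. Uh, C.~Hayward, G.~Jongbloed, and J.~Houwing-Duistermaat. Probabilistic partial least squares model: Identifiability, estimation and application. \emph{Journal of Multivariate Analysis}, 167:331--346, 2018.
\bibitem{Hu2026} H.~Hu and X.~Wang. Exact Stiefel optimization for probabilistic PLS: Closed-form updates, error bounds, and calibrated uncertainty. arXiv:2605.11607, 2026.
\bibitem{Arai2025} T.~Arai. Identifiability and improper solutions in the probabilistic partial least squares regression with unique variance. arXiv:2512.05328, 2025.
\bibitem{Arai2022} T.~Arai. Factor analysis for a mixture of continuous and binary random variables. arXiv:2209.12147, 2022.
\bibitem{Guttman1954} L.~Guttman. Some necessary conditions for common-factor analysis. \emph{Psychometrika}, 19:149--161, 1954.
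\bibitem{Sinkhorn1964} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35:876--879, 1964.
\bibitem{Barthe1998} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae}, 134:335--361, 1998.
\bibitem{Franks2018} C.~Franks. Operator scaling with specified marginals. arXiv:1801.01412, 2018.
\bibitem{Matousek2003} J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{Vaart1998} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\end{document}
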